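# On the parallel time for linear inequalities: the cube root of the relaxation bound is conditionally optimal

Claude

*Autonomous unpublished manuscript*

Suppose that a system of linear inequalities has rows of length at most one and a solution in the unit ball. The relaxation method then reaches accuracy $\gamma$ within $\gamma^{-2}$ successive steps. We ask how many successive steps are needed by an arbitrary algorithm with polynomially many processors.

Parallel time $\gamma^{-2/3}$ suffices, up to logarithms and an arbitrarily small power of the number of rows. Our main result is that the exponent $2/3$ cannot be lowered, assuming that long computations with small memory admit no polynomial parallel speed-up. Under the same assumption, $2/3$ is the exact exponent for linear separation with margin $\gamma$ and for zero-sum matrix games. The proof is an unconditional reduction: a circuit of depth $T$ and width $T^{o(1)}$ is converted into a system for which accuracy $T^{-3/2-\epsilon}$ reveals the output, for any fixed $\epsilon>0$.

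## 1. Introduction

Telgen [26] viewed the relaxation method of Agmon [1] and Motzkin and Schoenberg [18] as a sequence of shrinking hyperspheres. He obtained finiteness from two numbers: the radius of a ball that contains a solution if there is one, and the violation that every point must have if there is none. If $\gamma$ is the ratio of the second to the first, then $\gamma^{-2}$ steps suffice (see also Jeroslow [11]). He also showed that the method can take exponentially many steps when $\gamma$ is exponentially small.

This leaves open how much of the bound $\gamma^{-2}$ is due to the method and how much to the problem. We measure the number of successive steps by parallel time with polynomially many processors. A lower bound in this model applies to every method whose iterations consist of operations such as matrix multiplication, inversion and the selection of a violated constraint.

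The known results concern other measures of cost. Accelerated first-order methods need about $\gamma^{-1}$ iterations [19]. Carmon et al. [5] need about $\gamma^{-2/3}$ solutions of linear equations. Karmarkar, O'Carroll and Sidford [14] need about $\gamma^{-2/3}$ matrix-vector products, for matrix games as well. Kornowski and Shamir [15] gave a lower bound of this order for deterministic methods that see the matrix only through such products. That bound, like the parallel oracle bounds of [4], does not apply to an algorithm that reads the matrix.

For explicit data, linear programming is $\mathcal P$-complete [7], but the classical reduction has exponentially small $\gamma$. More robust reductions come from probabilistic proof systems. Kalai, Raz and Regev [12] derived one of quasi-polynomial size from no-signaling proofs [13]. The small-space verifiers of [9,10] can be read as Markov decision processes, and hence as linear programs. These results point to hardness for some function of $1/\gamma$, but they do not determine an exponent.

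We show that the exponent is $2/3$, under a sequentiality hypothesis stated in Section 2. Some hypothesis is unavoidable at present, since the problems become easy if $\mathcal P=\mathcal{NC}$. Section 3 adapts ideas of [14,17] to obtain the upper bound. The lower bound is the main contribution and occupies Sections 4 and 5.

## 2. The relaxation bound

Consider the rational system

$$Ax\le b, \tag{2.1}$$

where $A$ is $m\times n$ with rows $A_i^{\mathrm T}$, and put $\theta(x)=\max_i(A_i^{\mathrm T}x-b_i)$. In the following problems $0<\gamma\le1$ is given, and $\|A_i\|\le1$ in the Euclidean norm.

**(A)** *Approximation.* Given that (2.1) has a solution in the unit ball, find $x$ with $\theta(x)<\gamma$.

**(D)** *Decision.* Given that either (2.1) has a solution in the unit ball or $\theta(x)\ge\gamma$ for all $x\in\mathbb R^n$, tell which.

**(S)** *Separation.* Given that $Ax\le-\gamma\mathbf 1$ has a solution in the unit ball, find $x$ with $Ax<0$.

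**(G)** *Matrix game.* Given $C\in[-1,1]^{m\times n}$, find probability vectors $x,y$ with $\max_i(Cx)_i-\min_j(C^{\mathrm T}y)_j\le\gamma$.

Problems (D) and (S) reduce to (A). While $\theta(x)\ge\gamma$, projection on a most violated constraint lowers the squared distance to every solution by at least $\gamma^2$. So the relaxation method, started at the origin, solves (A) within $\gamma^{-2}$ steps.

Let $L$ be the input length. *Parallel time* always refers to a number of processors polynomial in $L$ and $1/\gamma$, and $\tilde O$ hides powers of $\log(L/\gamma)$. Computations in logarithmic space take parallel time $\tilde O(1)$.

**Theorem 2.1.** *Problem* (G) *can be solved deterministically in parallel time* $\tilde O(\gamma^{-2/3})$. *For each fixed* $\delta>0$, *problems* (A), (D) *and* (S) *can be solved deterministically in parallel time* $\tilde O(\gamma^{-2/3}m^\delta)$.

A *circuit* of depth $T$ and width $W\ge2$ has layers $0,\dots,T$ of $W$ bits each. The bits of layer $0$ are given. Every other bit is a given Boolean function of two bits of the preceding layer. The output is the first bit of layer $T$.

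**Hypothesis (H).** *There are no constants* $\zeta<1$ *and* $a$ *such that all circuits can be evaluated in parallel time* $O(T^\zeta W^a)$ *with* $(TW)^{O(1)}$ *processors.*

If (H) failed, then $t$ squarings modulo an $\ell$-bit number could be done in parallel time $t^\zeta\ell^{O(1)}$, and likewise for any other efficiently computable iteration. This would refute the assumptions behind the time-lock puzzle of [22] and the iterated sequential functions of [3].

**Theorem 2.2.** *Assume* (H).

(i) *If* $\alpha,\beta\ge0$ *and* $3\alpha+4\beta<2$, *then none of* (A), (D), (S) *can be solved in parallel time* $\tilde O(\gamma^{-\alpha}(m+n)^\beta)$.

(ii) *If* $0\le\alpha<2/3$, *there is* $\beta>0$ *such that* (G) *cannot be solved in that time.*

This will follow from a reduction that needs no hypothesis.

**Theorem 2.3.** *For every* $\epsilon>0$ *there are a constant* $a$ *and a logarithmic-space algorithm that maps a circuit to an integer* $H\le T^{1+\epsilon}W^a$ *and a system* (2.1) *with entries in* $\{0,\pm1\}$, *such that*

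(a) $m,n\le H^2$, *and every row has at most* $W^a$ *nonzero entries;*

(b) *there is a* $0$–$1$ *solution with at most* $H$ *ones;*

(c) *every* $x\in\mathbb R^n$ *satisfies* $|x_1-\mathrm{output}|\le H\max\{\theta(x),0\}$.

The radius in (b) is $H^{1/2}$, and the accuracy needed in (c) is about $H^{-1}$. Their ratio accounts for the exponent.

## 3. Improving the bound

We begin with (G), for $N=mn\ge2$. Following von Neumann, form the skew-symmetric matrix of order $N$ with entries

$$M_{(i,j),(i',j')}=\tfrac12(C_{ij'}-C_{i'j}).$$

Put $\epsilon=\gamma/3$, and for $v\ge0$ define

$$\Gamma(v)=\ln\sum_i e^{(Mv)_i}-\epsilon\|v\|_1 .$$

We have $\Gamma(0)=\ln N$. If $\Gamma(v)\le0$, then $Mv\le\epsilon\|v\|_1\mathbf 1$, so the two marginals of $v/\|v\|_1$ solve (G) with accuracy $2\epsilon$.

Given $v$, let $z$ be the probability vector proportional to $(e^{(Mv)_i})$. We use the implicit proximal step

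$$w_i=z_i\,e^{\lambda(Mw)_i}\qquad(i=1,\dots,N), \tag{3.1}$$

for which

$$\Gamma(v)-\Gamma(v+\lambda w)=-\ln\|w\|_1+\epsilon\lambda\|w\|_1 . \tag{3.2}$$

The idea of balancing $\lambda$ against the movement $\|w-z\|_1$ is taken from [17,14].

**Lemma 3.1.** *There are* $\lambda^*\in(0,1/\epsilon]$ *and solutions* $w(\lambda)$ *of* (3.1), *for* $0\le\lambda\le\lambda^*$, *such that*

(i) $\|w(\lambda)\|_1\le1$ *and* $\|w(\lambda)-w(\lambda')\|_1\le|\lambda-\lambda'|$;

(ii) *at* $\lambda^*$ *the decrease* (3.2) *is at least* $\epsilon^{2/3}/64$;

(iii) *one matrix inversion and* $O(j)$ *matrix-vector products give a positive vector within* $\ell_1$-*distance* $2\cdot3^{-j}$ *of* $w(\lambda)$.

**Proof.** If $w$ solves (3.1), skew-symmetry gives $\sum w_i\ln(w_i/z_i)=0$. Hence

$$1-\|w\|_1=\sum_i\Big(w_i\ln\frac{w_i}{z_i}-w_i+z_i\Big)\ge\sum_i(\sqrt{w_i}-\sqrt{z_i})^2 .$$

Thus $\|w\|_1\le1$, and by the Cauchy–Schwarz inequality

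$$1-\|w\|_1\ge\tfrac14\|w-z\|_1^2. \tag{3.3}$$

If $w'$ is a solution for $\lambda'$, the inequality $(s-t)\ln(s/t)\ge2(s-t)^2/(s+t)$ gives

$$\|w-w'\|_1^2\le\sum_i(w_i-w_i')\ln\frac{w_i}{w_i'}=(\lambda-\lambda')(w-w')^{\mathrm T}Mw'\le|\lambda-\lambda'|\,\|w-w'\|_1 .$$

So (i) holds for any solutions.

To construct solutions, let $D=\operatorname{diag}(z_ie^{\lambda(Mz)_i})$. Let $\bar u$ denote $u$ truncated to $[-\frac14,\frac14]$, and put $\varphi(u)=e^{\bar u}-\bar u$, both coordinatewise. The function $\varphi$ has Lipschitz constant below $1/3$. Consider the map

$$u\mapsto(I-\lambda MD)^{-1}\lambda M(D\varphi(u)-z). \tag{3.4}$$

The matrix $K=\lambda D^{1/2}MD^{1/2}$ is skew-symmetric, so $\|(I-K)^{-1}K\|\le1$. Therefore (3.4) contracts the norm $\|D^{1/2}u\|$ by a factor $1/3$. Its fixed point $u(\lambda)$ is continuous in $\lambda$, and $u(0)=0$.

Let $\lambda^*\le1/\epsilon$ be maximal such that $\|u(\lambda)\|_\infty\le\frac14$ on $[0,\lambda^*]$. On this interval $w=De^{u}$ satisfies $u=\lambda M(w-z)$, which is (3.1). Moreover $\operatorname{tr}D\le e^{1/4}$. Iterating (3.4) $j$ times from $0$ and returning $De^{\bar u}$ gives (iii).

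The decrease (3.2) is at least $1-\|w\|_1+\epsilon\lambda\|w\|_1$. At $\lambda^*$ this is at least $\frac12$ if $\lambda^*=1/\epsilon$ or $\|w\|_1\le\frac12$. Otherwise $\|u\|_\infty=\frac14$, so $\|w-z\|_1\ge1/(4\lambda^*)$. By (3.3) the decrease is then at least

$$\frac1{64\lambda^{*2}}+\frac{\epsilon\lambda^*}2\ge\frac{\epsilon^{2/3}}{64}.\qquad\square$$

The method is as follows.

*Initialize:* Set $v=0$, and take the least $j$ with $2\cdot3^{-j}\le\epsilon^2/2000$.

*Step 1:* If $\Gamma(v)\le0$, stop.

*Step 2:* For all multiples $\lambda$ of $\epsilon^2/2000$ in $[0,1/\epsilon]$ simultaneously, compute $\tilde w=De^{\bar u}$ from $j$ iterations of (3.4). Discard $\tilde w$ if $\|\tilde w\|_1>2$.

*Step 3:* Replace $v$ by the candidate $v+\lambda\tilde w$ with the least value of $\Gamma$, and return to Step 1.

The function $\Gamma$ is $2$-Lipschitz in the $\ell_1$-norm. By Lemma 3.1, the last grid point not exceeding $\lambda^*$ lowers it by at least $\epsilon^{2/3}/64-0.003\epsilon\ge\epsilon^{2/3}/80$. So there are $O(\gamma^{-2/3}\log N)$ iterations.

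Throughout, $\|v\|_1$ and the logarithms of $\|D\|$, $\|D^{-1}\|$ and $\|(I-\lambda MD)^{-1}\|$ are polynomially bounded. Polynomially many digits therefore make rounding errors negligible. At this precision, exponentials, logarithms and matrix inversion [6] take parallel time $\tilde O(1)$. This proves Theorem 2.1 for (G). The next lemma gives the rest.

**Lemma 3.2.** *For fixed* $\delta>0$, *problems* (A) *and* (D) *reduce, in parallel time* $\tilde O(1)$, *to a game with* $m$ *rows,* $O(n^{O(1)})$ *columns and accuracy* $\gamma/O(m^\delta)$.

**Proof.** Take an even $r\ge\max\{4,1/\delta\}$. Let $\xi$ be uniform on an explicit $r$-wise independent family of $O(n^r)$ vectors in $\{\pm1\}^n$ [2]. Put $\tau=\lceil\sqrt r\,(12m)^{1/r}\rceil$, and call $\xi$ *good* if $|A_i^{\mathrm T}\xi|\le\tau$ for all $i$.

Since $\mathbb E(A_i^{\mathrm T}\xi)^r\le r^{r/2}$, the probability that $\xi$ is not good is at most $1/12$. Since $\mathbb E(u^{\mathrm T}\xi)^4\le3$ for unit vectors $u$, the Cauchy–Schwarz inequality shows that $\Sigma=\mathbb E[\xi\xi^{\mathrm T}1_{\rm good}]$ has all eigenvalues at least $\frac12$. For $\|x\|\le1$ we have

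$$x=\mathbb E\big[(\xi^{\mathrm T}\Sigma^{-1}x)\,\xi\,1_{\rm good}\big],\qquad \mathbb E\big[|\xi^{\mathrm T}\Sigma^{-1}x|\,1_{\rm good}\big]\le\sqrt2 .$$

So the unit ball lies in the convex hull of the points $v=\pm2\xi$ with $\xi$ good.

If some $b_i<-1$, there is no solution in the unit ball. Otherwise put $C_{iv}=(A_i^{\mathrm T}v-\min\{b_i,2\tau\})/(4\tau)$. If there is a solution in the unit ball, this game has value at most $0$. Solving it with accuracy $\gamma/(8\tau)$ then yields a convex combination $x$ of the points $v$ with $\theta(x)\le\gamma/2$. For (D), test whether $\theta(x)<\gamma$. $\square$

## 4. Fingerprints

We turn to Theorem 2.3. If the gates of a circuit are simply replaced by linear inequalities, an error may double in every layer. To prevent this we attach fingerprints to the layers, and multiply the inequalities by products of fingerprint indicators. This is a partial Sherali–Adams lifting [24]. Tracing errors through encoded layers is the idea behind [8,10,13].

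The exponent depends on two further points. The fingerprints must have nearly optimal length, and their accuracy must follow from few local inequalities; this is shown in the present section. Each layer must also be multiplied by only a few of them; this is arranged in Section 5.

Fix an integer $k\ge10$. Let $\mathbb F$ be the field whose size $Q$ is the least power of two with $Q\ge(12k)^k$. Pad the circuit so that $W=2^h$, and put

$$c=kh,\qquad U=Q^h,\qquad \eta=U^{4-k}. \tag{4.1}$$

Then $|\mathbb F^c|=U^k$ and $U\ge W^{60}$. We call a quantity *moderate* if it is at most $W^a$ for some $a$ depending only on $k$. In particular, $U^k$ is moderate.

We need a linear tree code in the sense of Schulman [23]. The existence argument is standard (cf. [20]).

**Lemma 4.1.** *There are* $g_0,\dots,g_{c-1}\in\mathbb F^{2k}$ *with the following property. For* $u=(u_0,\dots,u_c)\in\mathbb F^{c+1}$ *put*

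$$(g*u)_t=\sum_{s<t}g_{t-1-s}u_s\qquad(1\le t\le c).$$

*If* $u_s$ *is the first nonzero entry of* $u$ *and* $1\le\ell\le c-s$, *then at most* $\ell/k$ *of the vectors* $(g*u)_{s+1},\dots,(g*u)_{s+\ell}$ *vanish.*

**Proof.** By shifting we may assume $s=0$. Choose the $g_i$ at random. For fixed $u_0\ne0,u_1,\dots,u_{\ell-1}$, the $\ell$ vectors are independent and uniform. More than $\ell/k$ of them vanish with probability at most $2^\ell Q^{-2\ell}$. Summing over $u$ and $\ell$ gives at most $\sum_{\ell\ge1}(2/Q)^\ell<1$. $\square$

Exhaustive search finds such vectors in space $O(\log W)$.

**Construction.** We hash each layer along a complete binary tree, as in [27], but use the same field elements at all heights. The leaves carry the $W$ bits of the layer. For each *index* $\rho=(r_1,\dots,r_c)\in\mathbb F^c$, every vertex $\nu$ receives a *stream* $u^\nu=(u_0^\nu,\dots,u_c^\nu)$.

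At a leaf, the stream is its bit followed by zeros. At an inner vertex $\nu$ with children $\nu',\nu''$, put $u^\nu_0=0$ and

$$P^\nu_t=\big((g*u^{\nu'})_t,\,(g*u^{\nu''})_t\big),\qquad u^\nu_t=P^\nu_t(r_t)\qquad(1\le t\le c). \tag{4.2}$$

Here $P_t^\nu\in\mathbb F^{4k}$ is read as a polynomial of degree less than $4k$.

The value $u_t^\nu$ depends on $\rho$ only through $r_1,\dots,r_t$, and $P_t^\nu$ only through $r_1,\dots,r_{t-1}$. We store each in a binary *register*, which is shared by all indices with that prefix. For every layer $s$ and all $\rho,y\in\mathbb F^c$ we also introduce a *flag* $f(s,\rho,y)$. It equals $1$ exactly when the stream at the root is $(0,y)$.

The circuit bits, register bits and flags are called *cells*. Their defining equations, including the given values in layer $0$, are called *rules*. Exactly one $0$–$1$ assignment $z^*$ to the cells obeys all rules. In any other assignment, the *error* of a bit or register is its difference from the value in $z^*$. It is *wrong* if the error is nonzero.

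**Local inequalities.** A *staircase* is a sequence $\nu_1,\dots,\nu_c$ of inner vertices, of nondecreasing height, on one path from a leaf to the root. There are at most $W2^{c+h}$ staircases. A *patch* belongs to one layer and one index $\rho$, and consists of

- all bits and registers for $\rho$ at up to four vertices;
- one flag for $\rho$;
- the registers $P_1^{\nu_1},\dots,P_c^{\nu_c}$ for one staircase.

A layer has moderately many patches. Each has $O(\log W)$ cells, and hence moderately many assignments.

A real function of the assignment is *elementary of order* $j$ if it depends only on a union of at most $j$ patches, and is nonnegative whenever the rules lying wholly inside that union are obeyed. We write $\varphi\preceq\psi$, with order $j$, if $\psi-\varphi$ is a sum of such functions whose maximum absolute values have a moderate total.

Moderately many relations can be added, with moderate nonnegative weights. A relation can also be multiplied by a sum of everywhere nonnegative functions of $j'$ patches each, of moderate total size. This raises its order by $j'$.

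For layer $s$, let $E_s$ be the number of wrong circuit bits. Let $F_{s,\rho}$ be the flag $f(s,\rho,y)$ that equals $1$ in $z^*$, and let $q_s$ be the average of $F_{s,\rho}$ over $\rho$. These functions refer to $z^*$, so they will occur in the analysis only.

**Lemma 4.2.** *With order* $1$,

$$1-F_{s,\rho}\preceq E_s,\qquad q_sE_s\preceq\eta E_s. \tag{4.3}$$

**Proof.** Drop the layer from the notation and fix $\rho$. Let $e_\ell$ indicate that leaf $\ell$ is wrong. Let $R(\nu)$ indicate that $u^\nu$ has no wrong entry. The rule for the flag says $F_\rho=R(\text{root})$, and (4.2) gives

$$1-R(\nu)\preceq(1-R(\nu'))+(1-R(\nu'')).$$

Adding over the tree proves the first relation.

For $0\le t\le c$, let $Y(\nu,t)$ indicate that the first wrong entry of $u^\nu$ is entry $t$. For an inner vertex, let $Y(\nu,c+1)$ indicate that $u^\nu$ has no wrong entry although the stream of a child has one. If $\nu'$ is a child of $\nu$, then $e_\ell(R(\nu)-R(\nu'))\le Y(\nu,c+1)$ for every assignment, and this involves four vertices. Adding along the path from $\ell$ to the root, and using $e_\ell R(\ell)=0$, we get

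$$F_\rho e_\ell\preceq\sum_{\nu\ \rm inner}Y(\nu,c+1). \tag{4.4}$$

Let $Z(\nu,t)$ indicate that the error of $P_t^\nu$ is a nonzero polynomial with root $r_t$. For inner $\nu$ and $1\le s\le c+1$ we claim

$$Y(\nu,s)\preceq\sum_{\nu'}\ \sum_{s'<s}\ \sum_J\ Y(\nu',s')\prod_{t\in J}Z(\nu,t). \tag{4.5}$$

Here $\nu'$ runs over the two children, and $J$ over the subsets of $\{s'+1,\dots,s-1\}$ with $|J|\ge(1-1/k)(s-s'-1)$.

Indeed, suppose that the rules (4.2) at $\nu$ hold and that $Y(\nu,s)=1$. These rules are linear, so the errors obey them too. Hence some child has its first wrong entry at a position $s'<s$. By Lemma 4.1, a fraction at least $1-1/k$ of the $P_t^\nu$ with $s'<t<s$ are wrong. The entries $u_t^\nu$ at these positions are not wrong, so $Z(\nu,t)=1$ there. This proves (4.5).

Substitute (4.5) repeatedly into (4.4) until the leaves are reached. The factors $Z$ collected on the way lie on a staircase, so each substitution has order $1$. There are moderately many substitutions. Note that $Y(\nu,0)=0$ at inner vertices, while at a leaf only $Y(\ell,0)=e_\ell$ can be nonzero. We obtain

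$$F_\rho e_\ell\preceq\sum_{\ell'}\ \sum_{\rm trails}e_{\ell'}\prod_{t\in J}Z(\nu_t,t). \tag{4.6}$$

A *trail* consists of positions $0=s_0<s_1<\dots<s_i=c+1$ with $i\le h$, and a set $J$ of other positions with

$$|J|\ge(1-1/k)(c+1-i)\ge c-2h.$$

For $s_{j-1}<t<s_j$, the vertex $\nu_t$ is the ancestor of the leaf $\ell'$ at height $j$. There are at most $3^c$ trails.

Now average one term of (4.6) over $\rho$. Let $t$ be the largest element of $J$, and fix $r_1,\dots,r_{t-1}$. This determines the other factors, and it determines which register holds $P_t^{\nu_t}$. Whatever that register contains, fewer than $4k$ values of $r_t$ give $Z(\nu_t,t)=1$. Replacing the average of this factor by $4k/Q$ therefore adds a nonnegative function of one patch. Continuing downwards through $J$, the average of the term is $\preceq(4k/Q)^{|J|}e_{\ell'}$. Consequently

$$q\,e_\ell\preceq3^c(4k)^cQ^{2h-c}E\preceq U^{3-k}E .$$

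Sum over the $W\le U$ leaves $\ell$. $\square$

Put $p_s=q_s^3$. With order at most $4$ we have

$$1-p_s\preceq3E_s,\qquad p_sE_s\preceq\eta^3E_s,\qquad E_s\preceq2W(1-p_s). \tag{4.7}$$

The first relation follows from (4.3) and the identity $3(1-q)-(1-q^3)=(1-q)^2(2+q)$. The second uses (4.3) three times. The third follows from

$$E_s=p_sE_s+(1-p_s)E_s\preceq\tfrac12E_s+W(1-p_s).$$

## 5. Worst-case behaviour

Put

$$B=U^{k-5},\qquad\kappa=\frac1{12BW},$$

so that $B\eta=1/U$. Add copying layers until the depth is $B^d$, where $B^d\le BT$.

A *block* is an interval of layers $[s,s+B^j]\subseteq[0,B^d]$ with $B^j$ dividing $s$. A block of length greater than one splits into $B$ sub-blocks, whose end points are its *checkpoints*. The checkpoints of a block of length one are its two ends. For a block $I=[s,s']$ define

$$\Phi_I=\kappa E_s-p_sE_{s'}.$$

Nonnegativity of $\Phi_I$ expresses that correct fingerprints at the start of $I$ are seldom followed by an error at its end.

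Divide the indices into $B$ fixed classes $\mathcal C_1,\dots,\mathcal C_B$ of size $U^5$. The $i$th sub-block will be multiplied only by fingerprints with index in $\mathcal C_i$. All of them are fingerprints of the same layer, the first one of $I$. So the sub-blocks together benefit from the average over all $U^k$ indices, although each uses only $U^5$.

**Lemma 5.1.** *If* $I$ *has length one, then* $0\preceq\Phi_I$. *If* $I=[s,s']$ *has sub-blocks* $I_1,\dots,I_B$, *then*

$$\frac{12W}{U^5}\sum_{i=1}^B\sum_{\rho\in\mathcal C_i}F_{s,\rho}\,\Phi_{I_i}\preceq\Phi_I. \tag{5.1}$$

*Both relations have order at most* $9$ *and use only patches at the checkpoints of* $I$.

**Proof.** If a gate obeys its rule and is wrong, then one of its inputs is wrong. Hence $E_{s+1}\preceq2WE_s$, and

$$p_sE_{s+1}\preceq2W\eta^3E_s\preceq\kappa E_s.$$

This settles length one.

For a longer block, number the checkpoints $0,\dots,B$ and use these numbers as subscripts. Write $\Phi_i=\kappa E_{i-1}-p_{i-1}E_i$. Let $\phi_i$ be the average of $F_{0,\rho}$ over $\mathcal C_i$, so that $\sum_i\phi_i=Bq_0$. Put

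$$X=\eta^3E_0+\sum_{i=1}^Bp_0p_{i-1}E_i .$$

Since $0\preceq p_j(1-p_{j-1})$, we have $1-p_j\preceq(1-p_{j-1})+p_{j-1}(1-p_j)$. By (4.7) it follows that

$$1-p_i\preceq3E_0+3\sum_{j=1}^ip_{j-1}E_j,$$

with order $6$. Multiplying by $p_0$ and using (4.7) again gives, with order $9$,

$$p_0E_i\preceq2Wp_0(1-p_i)\preceq6WX\qquad(0\le i\le B). \tag{5.2}$$

By (4.3) and (4.7), the functions $p_0$ and $\phi_i$ can be exchanged for one another, with order $4$:

$$p_0=p_0\phi_i+p_0(1-\phi_i)\preceq\phi_i+\eta^3E_0,$$

$$\phi_i=\phi_ip_0+\phi_i(1-p_0)\preceq p_0+3\phi_iE_0 .$$

Multiply the first relation by $p_{i-1}E_i$ and the second by $\kappa E_{i-1}$. With order at most $8$ this yields

$$\begin{aligned}
p_0p_{i-1}E_i&\preceq\phi_ip_{i-1}E_i+W\eta^3E_0\\
&=\kappa\phi_iE_{i-1}-\phi_i\Phi_i+W\eta^3E_0\\
&\preceq\kappa p_0E_{i-1}+3\kappa W\phi_iE_0-\phi_i\Phi_i+W\eta^3E_0 .
\end{aligned}$$

Sum over $i$. Use (5.2), the equality $6\kappa BW=\frac12$, and $\sum_i\phi_iE_0=Bq_0E_0\preceq E_0/U$. The result is

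$$X\preceq\tfrac12X+\Big(2BW\eta^3+\frac{3\kappa W}U\Big)E_0-\sum_i\phi_i\Phi_i .$$

Together with (5.2) for $i=B$ this gives

$$p_0E_B\preceq\Big(24BW^2\eta^3+\frac{36\kappa W^2}U\Big)E_0-12W\sum_i\phi_i\Phi_i .$$

The coefficient of $E_0$ equals $\kappa(288W^3\eta/U^2+36W^2/U)$. It is at most $\kappa$ because $U\ge W^{60}$. This proves (5.1). $\square$

**Proof of Theorem 2.3.** Choose $k\ge10$ with $5/(k-5)\le\epsilon$.

*The system.* Every real function $\varphi$ of the assignment is a unique multilinear polynomial in the cells. Introduce a variable for each nonconstant monomial. Let $[\varphi]$ be the affine function obtained by replacing the monomials of $\varphi$ by their variables. The map $\varphi\mapsto[\varphi]$ is linear. The variable $x_1$ belongs to the output cell.

A sequence $\pi=(\rho_1,\dots,\rho_j)$ of indices, with $0\le j\le d$, selects a chain of blocks

$$[0,B^d]=I^0\supset I^1\supset\dots\supset I^j=I(\pi),$$

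where $I^l$ is the $i$th sub-block of $I^{l-1}$ if $\rho_l\in\mathcal C_i$. Let $s_l$ be the first layer of $I^{l-1}$. A *multiplier* for $\pi$ is a product

$$\mu=\prod_{l=1}^jf(s_l,\rho_l,y_l),\qquad y_1,\dots,y_j\in\mathbb F^c .$$

A *window* for $\pi$ is a union of at most nine patches at checkpoints of $I(\pi)$. For an assignment $\sigma$ to a window, let $\chi_\sigma$ be its indicator function. For all $\pi$, all its multipliers and windows, and all $\sigma$, the system contains

$$[\mu\chi_\sigma]\ge0, \tag{5.3}$$

and, if $\sigma$ breaks a rule inside the window, also

$$[\mu\chi_\sigma]\le0. \tag{5.4}$$

We keep only the variables that occur in these rows. The system does not refer to $z^*$. Its rows and variables have descriptions of $O(\log TW)$ bits, and two descriptions can be tested for naming the same monomial within that space. So the system can be written down in logarithmic space.

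*Property* (a). The function $\mu\chi_\sigma$ is a product of cells and complemented cells, with $O(\log W)$ complemented ones. It either vanishes or expands into moderately many distinct monomials with coefficients $\pm1$. There are $U^{2kj}$ pairs $(\pi,\mu)$ of length $j$. Hence $m$ and $n$ are at most $U^{2kd}$ times a moderate factor.

*Property* (b). Give each variable the value of its monomial at $z^*$. Then $[\varphi]=\varphi(z^*)$, so (5.3) and (5.4) hold. For each $\pi$, only the multiplier

$$\mu_\pi=\prod_lF_{s_l,\rho_l}$$

is nonzero at $z^*$. Every monomial of $\mu\chi_\sigma$ contains all cells of $\mu$. So the number of ones is at most $U^{kd}$ times a moderate factor.

*Property* (c). Fix $x$ and put $\theta=\max\{\theta(x),0\}$. Let $\psi$ be elementary on a window for $\pi$, and write $\psi=\sum_\sigma\psi(\sigma)\chi_\sigma$. A coefficient $\psi(\sigma)$ can be negative only if (5.4) is present for $\sigma$. Therefore

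$$[\mu_\pi\psi]\ge-\theta\sum_\sigma|\psi(\sigma)|. \tag{5.5}$$

Let $\Psi_I$ be the right side minus the left side of the relation that Lemma 5.1 gives for $I$. Substituting repeatedly, we obtain the identity

$$\Phi_{I^0}=\sum_{j=0}^d\Big(\frac{12W}{U^5}\Big)^j\sum_{|\pi|=j}\mu_\pi\Psi_{I(\pi)} .$$

There are $U^{kj}$ sequences of length $j$, and $12W\le U^5$. By (5.5), the number $-[\Phi_{I^0}]$ is at most $\theta U^{kd}$ times a moderate factor.

Let $e$ indicate that the output cell is wrong. The rules of layer $0$ give $E_0\preceq0$. With patches in the first and last layers only,

$$e\preceq E_{B^d}\preceq p_0E_{B^d}+3WE_0=(\kappa+3W)E_0-\Phi_{I^0}\preceq-\Phi_{I^0}.$$

Also $0\preceq e$. Applying (5.5) with the empty sequence shows that $|[e]|$ is at most $\theta U^{kd}$ times a moderate factor. But $[e]=\pm(x_1-\mathrm{output})$.

Finally, $U^{kd}=(B^d)^{k/(k-5)}\le(BT)^{1+\epsilon}$, and $B$ is moderate. So $H$ can be taken as $U^{kd}$ times a suitable fixed power of $W$. $\square$

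**Proof of Theorem 2.2.** For (i), choose $\epsilon>0$ with $(1+\epsilon)(3\alpha+4\beta)<2$. Apply Theorem 2.3 to a given circuit.

For (D), add the inequality $x_1\ge1$. If the output is $1$, there is a solution of length at most $\sqrt H$. If the output is $0$, then (c) shows that every point violates some inequality by at least $1/(H+1)$. Scaling the variables and the rows gives an instance of (D) with $1/\gamma=O(H^{3/2}W^a)$.

For (S), introduce a variable $x_0$ and use the homogeneous system

$$A_i^{\mathrm T}x-\Big(b_i+\frac1{2H}\Big)x_0<0\quad(i=1,\dots,m),\qquad-x_0<0 .$$

The solution from (b), with $x_0=1$, has length at most $\sqrt{H+1}$ and slack at least $1/(2H)$ in every row. After scaling we again have $1/\gamma=O(H^{3/2}W^a)$. By (c), any solution satisfies $|x_1/x_0-\mathrm{output}|<\frac12$.

In both cases $m+n=O(H^2)$. An algorithm as in (i) would therefore evaluate the circuit in parallel time

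$$\tilde O\big(T^{(1+\epsilon)(3\alpha+4\beta)/2}\,W^{O(1)}\big)$$

with $(TW)^{O(1)}$ processors, contrary to (H). Since (S) is a special case of (A), this proves (i).

For (ii), choose $\delta>0$ with $3\alpha+4\alpha\delta<2$. By Lemma 3.2, an algorithm for (G) with exponents $\alpha,\beta$ gives one for (D) with exponents $\alpha$ and $\alpha\delta+O(\beta)$. For small $\beta$ this contradicts (i). $\square$

## 6. Conclusion

Under (H), the number of successive steps required by a system of linear inequalities is, in the worst case, essentially the cube root of the hypersphere bound. The lower bound covers every method whose iterations take polylogarithmic parallel time, whatever its metric, memory or rule for choosing constraints. In particular, it covers such implementations of the hybrid and axis-parallel ellipsoid methods suggested in [26]. The reductions are deterministic, so the same holds for randomized algorithms under the randomized form of (H).

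The condition $3\alpha+4\beta<2$ also describes the exchange between accuracy and size. One end of its boundary is $(2/3,0)$, which is approached by Theorem 2.1. The other is $(0,1/2)$, the iteration bound of interior point methods [21,16]. Under (H), no combination of the two approaches improves on the better of them by a fixed power on all instances.

The method of Section 3 inverts large matrices and gives up the sparsity that makes relaxation attractive. It settles the exponent and is not proposed for practical use.

Two questions remain. First, if the solution lies in the unit $\ell_p$-ball and the rows lie in the dual ball, Theorem 2.3 and (H) exclude exponents below $p/(p+1)$. For $p=\infty$ this matches Sherman's method [25], but for $2<p<\infty$ we know of no matching algorithm. Second, our reduction loses a power of the width. We do not know whether (H) can be replaced by the weaker assumption that circuits of size $S$ cannot be evaluated in parallel time $S^\zeta$ for any $\zeta<1$.
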